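\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{On Bernoulli stopping problems without total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player watches independent Bernoulli trials and may stop once, earning a bounded nonnegative reward $f_k$ for stopping on a success at trial $k$, and nothing otherwise. A theorem of Derbazi states that if the success probabilities lie in $(0,1)$ and are summable, and the rewards are quasi-unimodal, then the problem is monotone and the myopic rule is optimal. We give a short, self-contained proof. Monotonicity follows from a comparison of three rewards. Optimality follows because no rule earns more than the total descent of the continuation payoffs. The proof uses no total positivity, no value function and no finite-horizon approximation.
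\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent Bernoulli trials with $p_k\coloneqq\prob(X_k=1)$ and $q_k\coloneqq1-p_k$, and let $f=(f_k)_{k\ge1}$ be a bounded sequence of nonnegative \textit{rewards}. A player who sees the trials one at a time and stops at trial $k$ is paid $Y_k\coloneqq X_kf_k$. Declining to play and never stopping both pay nothing, so $f_0=f_\infty=Y_0=Y_\infty=0$. The task is to maximise $\E Y_\tau$ over all stopping times $\tau$, possibly infinite, of the filtration $(\F_k)$ generated by the trials.

With $\min\varnothing=\infty$, put
\[
\sigma_k\coloneqq\min\{j>k:X_j=1\},\qquad g_k\coloneqq\E f_{\sigma_k},\qquad k\ge0.
\]
The \textit{continuation payoff} $g_k$ is thus the expected reward for passing over $k$ trials and accepting the next success. The \textit{myopic rule} accepts a success whenever this is at least as good as accepting the next one:
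\[
\tau^*\coloneqq\min\{k\in B:X_k=1\},\qquad B\coloneqq\{k\ge1:f_k\ge g_k\}.
\]
The problem is \textit{monotone} if $k\in B$ implies $k+1\in B$. The success epochs then cannot leave $B$ for another finite state, which is the monotone case of \cite{CRS} for the game observed at these epochs.

Unimodality has long been used in such problems. Bruss \cite{Bruss} relied on the unimodality of $g$ to prove the odds theorem, and Grau Ribas \cite{Ribas} solved a weighted version under the assumption of monotonicity. For finitely many trials, Ferguson, Hardwick and Tamaki \cite[Lemma~2]{FHT} treated unimodal rewards by backward induction. Their setting is the choice of a relatively best object, but, as noted in \cite{Derbazi}, the argument does not depend on the success probabilities.

The main result of Derbazi \cite{Derbazi} concerns infinitely many trials and \textit{quasi-unimodal} rewards, which need not have a mode. It says that for such rewards, if $p_k\in(0,1)$ and $\sum_kp_k<\infty$, the problem is monotone and the myopic rule is optimal. The proof there first shows that the chain of success epochs is totally positive, and then obtains the shape of $g$ from the variation-diminishing theorem \cite{Karlin}. Optimality is deduced from an existence theorem, a uniform integrability estimate, the convergence of truncated problems and the monotone case theorem \cite[Chapters~3 and~5]{Ferguson}.

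Our aim is to replace all of these steps by two lemmas of a few lines each. Lemma~\ref{lem.descent} bounds the payoff of every rule by the sum of the downward steps of $g$. Lemma~\ref{lem.monotone} derives monotonicity from the fact that no reward lies strictly below both an earlier and a later one. It follows that $g$ rises and then falls to zero, so its downward steps add up to its maximum, and this is what the myopic rule earns.

Several ingredients are borrowed. Both lemmas use the recurrence \eqref{eq.rec}, which is also central to \cite{Derbazi}. Lemma~\ref{lem.monotone} carries an inequality backwards in time and is in this respect a relative of the argument in \cite{FHT}, though it needs neither a last trial nor a mode. Lemma~\ref{lem.descent} is an instance of the standard device of dominating the rewards by a martingale (see \cite{Rogers}), and it uses a sum of positive excesses of the kind familiar from prophet inequalities \cite{SC}. Christensen and Irle \cite{CI} have explained how the Doob decomposition shortens optimality proofs in the general monotone case; for a recent treatment through the Snell envelope, see \cite{Ano}. No result from these works is assumed below.

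Section~\ref{sec.shape} restates quasi-unimodality and derives the recurrence. It also gives a direct proof that the chain of success epochs preserves quasi-unimodality of bounded sequences. Section~\ref{sec.main} proves the main theorem, and Section~\ref{sec.app} applies it to last-success problems. The auxiliary results of \cite{Derbazi} on totally positive matrices are not needed and are not reproved.

\section{Quasi-Unimodality and Its Preservation}\label{sec.shape}

Write $\N=\{1,2,\ldots\}$ and $S\coloneqq\{0\}\cup\N\cup\{\infty\}$, with the natural order. Sequences are indexed by subsets of $S$. We start from the definition used in \cite{Derbazi}.

\begin{define}[Quasi-unimodal sequence]
A real sequence $u$ is \textit{quasi-unimodal} if, for each real $\lambda$, the nonzero terms of $u-\lambda$ change sign at most twice, and in the order $-,+,-$ if they do so twice. It is \textit{unimodal} if it is nondecreasing up to some finite index and nonincreasing from that index on.
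\end{define}

\begin{define}[Valley]
A \textit{valley} of $u$ is a triple $i<j<k$ with $u_i>u_j<u_k$.
\end{define}

\begin{lemma}\label{lem.valley}
A sequence is quasi-unimodal if and only if it has no valley.
\end{lemma}

\begin{proof}
The definition fails at $\lambda$ exactly when $u-\lambda$ has three terms with signs $+,-,+$, in this order. Three such terms form a valley. Conversely, a valley has these signs when $u_j<\lambda<\min(u_i,u_k)$.
\end{proof}

\subsection{The chain of success epochs}

The success epochs form a Markov chain on $S$ with transition probabilities $P(i,j)\coloneqq\prob(\sigma_i=j)$, where $\sigma_\infty\coloneqq\infty$. For a bounded sequence $u$ on $S$, let $v\coloneqq Pu$, that is, $v_i=\E u_{\sigma_i}$. In particular, $g=Pf$. If $i<j$, the event $\{\sigma_i>j\}$ is independent of $\sigma_j$, and $\sigma_i=\sigma_j$ on this event. Hence $v_i$ is a weighted average of $u_{i+1},\ldots,u_j$ and $v_j$:
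\begin{equation}\label{eq.average}
v_i=\sum_{i<l\le j}P(i,l)\,u_l+\prob(\sigma_i>j)\,v_j .
\end{equation}
For $u=f$ and consecutive indices, this is the recurrence
\begin{equation}\label{eq.rec}
g_{k-1}=p_kf_k+q_kg_k,\qquad\text{equivalently}\qquad g_{k-1}-g_k=p_k(f_k-g_k),\qquad k\in\N.
\end{equation}

The next property is the one for which total positivity is introduced in \cite{Derbazi}. We use it only in Section~\ref{sec.app}.

\begin{prop}\label{prop.preserve}
If $u$ is bounded and quasi-unimodal on $S$, then so is $v=Pu$.
\end{prop}

\begin{proof}
Boundedness is clear. Suppose $i<j<k$ is a valley of $v$. Since $v_i>v_j$, identity \eqref{eq.average} gives $a\in(i,j]$ with $u_a>v_j$. Since $v_k>v_j$, the same identity for the pair $j<k$ gives $b\in(j,k]$ with $u_b\le v_j$. Since $\E u_{\sigma_k}>v_j$, there is $c\ge k$ with $u_c>v_j$. Then $c\ne b$, so $a<b<c$ is a valley of $u$, a contradiction.
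\end{proof}

\section{Optimality of the Myopic Rule}\label{sec.main}

We work under the condition
\begin{equation}\label{eq.sum}
\sum_{k\ge1}p_kf_k<\infty,
\end{equation}
which holds whenever $\sum_kp_k<\infty$, because $f$ is bounded. Its only use is to ensure that
\begin{equation}\label{eq.zero}
0\le g_k\le\sum_{j>k}p_jf_j\longrightarrow0\qquad\text{as }k\to\infty.
\end{equation}

\subsection{The total descent of the continuation payoffs}

The first lemma makes no assumption on the shape of $f$. As usual, $x^+\coloneqq\max(x,0)$.

\begin{lemma}\label{lem.descent}
If \eqref{eq.sum} holds, then every stopping time $\tau$ satisfies
\[
\E Y_\tau\le\sum_{j\ge1}(g_{j-1}-g_j)^+ .
\]
\end{lemma}

\begin{proof}
Let $Z\coloneqq\sum_{j\ge1}X_j(f_j-g_j)^+$. The terms are nonnegative and independent, and by \eqref{eq.rec} the $j$th has mean $(g_{j-1}-g_j)^+$. For $k\in\N$, using \eqref{eq.zero} to evaluate the telescoping sum, we get
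\[
\E[Z\mid\F_k]\ \ge\ X_k(f_k-g_k)+\sum_{j>k}(g_{j-1}-g_j)\ =\ X_kf_k+(1-X_k)g_k\ \ge\ Y_k .
\]
Integrating over $\{\tau=k\}\in\F_k$ and summing over $k\in\N$ gives $\E Y_\tau\le\E Z$, which is the claim.
\end{proof}

\subsection{Quasi-unimodal rewards}

The second lemma is monotonicity in contrapositive form. It does not require \eqref{eq.sum}.

\begin{lemma}\label{lem.monotone}
Let $f$ be quasi-unimodal, $k\in\N$ and $p_{k+1}<1$. If $f_{k+1}<g_{k+1}$, then $f_k<g_k$.
\end{lemma}

\begin{proof}
The number $g_{k+1}$ is an average of $0$ and the rewards $f_j$ with $k+1<j<\infty$. It exceeds $f_{k+1}\ge0$, so one of these rewards does too. As $f$ has no valley, $f_k\le f_{k+1}$. Therefore, by \eqref{eq.rec},
\[
f_k\le f_{k+1}<p_{k+1}f_{k+1}+q_{k+1}g_{k+1}=g_k.\qedhere
\]
\end{proof}

We can now prove the main theorem. The case $p_k\in(0,1)$, $\sum_kp_k<\infty$ is the result of \cite{Derbazi}.

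\begin{thm}\label{thm.main}
Let $f$ be bounded, nonnegative and quasi-unimodal, with $f_\infty=0$. Suppose that $p_k\in[0,1)$ for all $k$, and that $\sum_kp_k<\infty$ or, more generally, that \eqref{eq.sum} holds. Then there is $s\in\N$ such that
\begin{enumerate}[label=\rm(\roman*)]
\item $B=\{s,s+1,\ldots\}$, so the problem is monotone;
\item $g_0\le\cdots\le g_{s-1}\ge g_s\ge\cdots$, so $g$ is unimodal;
\item the myopic rule stops at the first success, if any, from trial $s$ onward. It is optimal, and its value is $g_{s-1}=\max_kg_k$.
\end{enumerate}
\end{thm}

\begin{proof}
If $B$ were empty, then $g_1>f_1\ge0$ and $g$ would be nondecreasing by \eqref{eq.rec}, contrary to \eqref{eq.zero}. Let $s\coloneqq\min B$. Lemma~\ref{lem.monotone} gives (i), and \eqref{eq.rec} turns (i) into (ii). By (i), $\tau^*=\sigma_{s-1}$. Finally, Lemma~\ref{lem.descent}, (ii) and \eqref{eq.zero} show that for every stopping time $\tau$,
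\[
\E Y_\tau\le\sum_{j\ge s}(g_{j-1}-g_j)=g_{s-1}=\E Y_{\tau^*}.\qedhere
\]
\end{proof}

\begin{cor}
Under the hypotheses of Theorem~\ref{thm.main} with $\sum_kp_k<\infty$, the sequence $P^nf$ is unimodal for every $n\in\N$.
\end{cor}

\begin{proof}
By (ii), $Pf$ is unimodal. Its restriction to $\N$ is again a bounded, nonnegative, quasi-unimodal reward sequence, and $(Pf)_\infty=0$, so the theorem can be iterated.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}[label=\rm(\roman*)]
\item The theorem covers a finite number $n$ of trials, by taking $p_k=f_k=0$ for $k>n$. It also covers summable rewards with $\sum_kp_k=\infty$.

\item If all $p_k$ are positive, \eqref{eq.rec} shows that $g$ increases strictly up to index $s-1$, which is therefore its first mode. Strictness matters, because unimodality of $g$ in the weak sense does not by itself imply monotonicity. For $p_1=p_2=p_3=1/2$ and rewards $1,0,4,0,0,\ldots$, we have $(g_0,g_1,\ldots)=(1,1,2,0,\ldots)$. Yet $1\in B$, $2\notin B$, and the myopic rule earns $3/2<g_2$. A proof that passes through the unimodality of $g$ must exclude such ties separately, whereas Lemma~\ref{lem.monotone} does so automatically.

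\item Neither assumption on the trials can simply be deleted. For $(p_1,p_2,p_3)=(1/2,1,1)$ and rewards $1,1,2,0,0,\ldots$, the myopic rule again earns $3/2<g_2=2$. For $p_k\equiv1/2$ and $f_k=1-1/k$, the set $B$ is empty and the myopic rule earns nothing.
\end{enumerate}
\end{rem}

\section{Applications}\label{sec.app}

Fix integers $1\le\ell\le m$ and let $N_k\coloneqq\sum_{j>k}X_j$. In the $\ell$th-to-$m$th last-success problem, stopping at trial $k$ wins if $X_k=1$ and $\ell-1\le N_k\le m-1$, and never stopping loses. For finitely many trials, it was solved in \cite{BP} for $\ell=m$ and in \cite{MA} in general. The infinite case is the application considered in \cite{Derbazi}, and it too can be handled without total positivity. For $p_j<1$, write
\[
r_j\coloneqq\frac{p_j}{q_j},\qquad e_0(k)\coloneqq1,\qquad e_i(k)\coloneqq\sum_{k\le j_1<\cdots<j_i}r_{j_1}\cdots r_{j_i}.
\]

\begin{thm}
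Suppose $p_k\in[0,1)$ for all $k$ and $\sum_kp_k<\infty$. In the $\ell$th-to-$m$th last-success problem, the index
\[
s=\min\{k\in\N:e_m(k+1)\le e_{\ell-1}(k+1)\}
\]
is finite, and it is optimal to stop at the first success, if any, from trial $s$ onward. This rule wins with probability $\prob(\ell\le N_{s-1}\le m)$.
\end{thm}

\begin{proof}
For $i\ge0$, put $u^{(i)}_k\coloneqq\prob(i\le N_k\le i+m-\ell)$ for finite $k$, and $u^{(i)}_\infty\coloneqq0$. Conditioning on $\sigma_k$ gives $Pu^{(i)}=u^{(i+1)}$. The sequence $u^{(0)}_k=\prob(N_k\le m-\ell)$ is nonnegative and nondecreasing over finite $k$, so $u^{(0)}$ has no valley on $S$. By Proposition~\ref{prop.preserve}, every $u^{(i)}$ is quasi-unimodal.

By independence, a rule $\tau$ wins with probability $\E Y_\tau$ for the rewards $f_k=u^{(\ell-1)}_k$, $k\in\N$. Then $g=u^{(\ell)}$, and
\[
f_k-g_k=\prob(N_k=\ell-1)-\prob(N_k=m)=\bigl(e_{\ell-1}(k+1)-e_m(k+1)\bigr)\prod_{j>k}q_j .
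\]
The product is positive, so $s=\min B$, and Theorem~\ref{thm.main} applies.
\end{proof}

For $\ell=m=1$, the threshold is the first $k$ with $\sum_{j>k}r_j\le1$. Up to the treatment of ties, this is the odds rule of \cite{Bruss}.

\end{document}
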